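# A Quadratic Quantum Speedup for Trajectory Averages of Reversible Markov Chains and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo estimates a mean by averaging along a trajectory, and the length required depends on the observable. Known quantum estimators pay instead for the relaxation time of the whole chain, so their guarantees can be far worse than the classical one. We close this gap. Whenever $n$ steps of a stationary reversible chain give accuracy $\varepsilon$ with probability $2/3$, then $O(\sqrt n)$ quantum steps and $O(1)$ copies of the stationary state give accuracy $O(\varepsilon)$, with no assumption on mixing or moments. We also prove a quantum empirical Bernstein inequality, whose leading term contains only the asymptotic variance, and show that both of its terms are optimal. Applications include transfer operators, approximate counting, and multivariate mean estimation without a logarithm of the dimension.

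## 1 Introduction

Expectations under complicated distributions are usually computed by running a reversible Markov chain and averaging an observable $f$ along the way. Accuracy $\varepsilon$ takes about $\sigma^2/\varepsilon^2$ steps, where $\sigma^2$ is the asymptotic variance of $f$. If $\tau$ is the relaxation time, then $\sigma^2\le 2\tau\operatorname{Var}f$, but the two sides can be very far apart. In a symmetric double well, for example, $\tau$ is exponential in the barrier height, while the energy can decorrelate in constant time [11].

The standard quantum method takes $\widetilde O(\sqrt{\tau\operatorname{Var}f}/\varepsilon)$ steps. This is the square root of the classical worst-case bound, and it may greatly exceed the actual classical cost. It leaves open a basic question: *can every trajectory average of every reversible chain be accelerated quadratically?*

In this paper we show that it can, given copies of the stationary quantum state. Our starting point is the empirical Bernstein inequality of Mirzaei, Maurer, Kostic and Pontil [1]. They measure dependence through the fluctuations of block averages and estimate these fluctuations by comparing blocks, so that the mixing time mainly affects the fast term of the bound.

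The direct quantum version of this idea fails. If a block of length $\tau$ is given to a quantum mean estimator as one sample, each sample costs $\tau$ steps, and the total is of order $\sigma\sqrt\tau/\varepsilon$. We therefore show how to access the distribution of a block sum in a time proportional to the square root of its length.

**Previous Work** Quantum mean estimation for independent samples is developed in [4, 5, 6], and for vectors in [9, 10]. It is applied to Markov chains by reflecting about the stationary state, at a cost of $\widetilde O(\sqrt\tau)$ walk steps per reflection [2, 3]. This gives the bound above; see [4, 7, 8]. Jiang, Leng and Lin [11] replace mixing time by autocorrelation time for quantum Gibbs samplers, at the classical rate $\varepsilon^{-2}$.

Quadratic speedups without a spectral gap are known for search [15] and for applying $P^n$ to a vector [12]. Recent transducer methods give an error-free effective gap lemma [16] and amortized quantum walks [17]. To our knowledge, none of these results covers trajectory averages.

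Several of our tools have precedents. Lemma 2 extends, at a geometric time, Carne's formula [13], which underlies the fast-forwarding of Apers and Sarlette [12]. A square-root saving for sequences of projections appears, through the adversary bound, in the bomb query model of Lin and Lin [14]. Related fractional linear transformations are used in [5, 18]. We also use a padded clock [19], linear combinations of unitaries [20], a von Neumann pointer, and the hybrid argument [21]. Classically, block variances are estimated from two independent chains in [25].

**Contributions** **1)** We prove a quadratic speedup for every trajectory average of a reversible chain. **2)** We give a quantum empirical Bernstein inequality that needs no knowledge of the variance. **3)** We prove a matching lower bound. **4)** We apply the results to transfer operators, and improve the bounds of [8] for counting and of [9, 10] for vector means.

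## 2 Theoretical results

Let $P$ be a Markov kernel on a finite set $\mathcal X$, reversible with respect to $\nu$, and let $X_0,X_1,\dots$ be the stationary chain. For $F:\mathcal X^2\to\mathbb R^d$ put

$$Y_n=\sum_{t=1}^nF(X_{t-1},X_t),\qquad \bar F_n=\frac{Y_n}{n},\qquad \mu=\mathbb E\bar F_n,\qquad V_n=\mathbb E\|\bar F_n-\mu\|^2 .$$

Unmarked norms are Euclidean or $L^2$ norms. The letter $C$ and all implied constants are universal. We first describe the model and the blocking lemma, then state the theorems, and finally outline their proofs.

### 2.1 Background on quantum walks and the method of blocks

We use the standard model of [2, 3]. An algorithm may call a unitary $O_P$ satisfying

$$O_P|x,0\rangle=\sum_y\sqrt{P(x,y)}\,|x,y\rangle,$$

its inverse, and an oracle that evaluates $F$. Each call, possibly controlled, is one *step*. Operations independent of the input are not counted. The algorithm also receives *copies* of $|\nu\rangle=\sum_x\sqrt{\nu(x)}|x\rangle$, which play the role of the stationary start.

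Block sums will act on a register called the pointer, with finite-dimensional Hilbert space $\mathcal P$. Let $D_g$ be known unitaries on $\mathcal P$, indexed by an additive group containing the values of $F$, such that $D_{g+g'}=D_gD_{g'}$. Translations and scalar phases are the two examples we need. Identify $\phi:\mathcal X\to\mathcal P$ with $\sum_x\sqrt{\nu(x)}|x\rangle\otimes\phi(x)$, and define

$$(M_n\phi)(x)=\mathbb E\big[D_{Y_n}\phi(X_n)\mid X_0=x\big].$$

**Lemma 1.** *For $n\ge1$ and $\eta\in(0,1)$ there are a known number $\alpha\in[1/6,1]$ and a unitary circuit $\mathcal U$ of $O(\sqrt n\ln(2/\eta))$ steps such that, for every $\phi$,*

$$\big\|(\langle0|\otimes I)\,\mathcal U\,(|0\rangle\otimes\phi)-\alpha M_n\phi\big\|\le\eta\|\phi\| .$$

*Here $|0\rangle$ is the initial state of the ancillas.*

The proof is in Appendix A. With this lemma, the remaining upper bounds become questions about the classical random vector $Y_n$.

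### 2.2 Speedups and Bernstein inequalities for vector-valued observables

Our first theorem answers the question of the introduction.

**Theorem 1.** *Given $n\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, a quantum algorithm uses $O(\sqrt n\ln(2/\delta))$ steps and $O(\ln(2/\delta))$ copies, and returns $\widehat m$ with the following property. If $m\in\mathbb R^d$ satisfies*

$$\Pr\{\|\bar F_n-m\|\le\varepsilon\}\ge2/3,$$

*then $\|\widehat m-m\|_\infty\le22\varepsilon$ with probability at least $1-\delta$.*

The chain may be periodic or reducible. A bound on $F$ is needed only to fix the length of the registers.

The order $\sqrt n$ is optimal already for independent Bernoulli variables [24]. Reversibility cannot be dropped. For the rotation of $\mathbb Z_n$ and $F(x,y)=f(y)\in\{0,1\}$, the average $\bar F_n$ is exact. The conclusion would then determine the parity of $f$, which requires $n/2$ queries [22].

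In practice a sufficient length $n$ is not known, and we want the algorithm to find it. Assume from now on that $F$ is symmetric, that $\|F(x,y)\|\le c$, and that for some $\tau\ge1$

$$\|Pg\|\le(1-1/\tau)\|g\|\quad\text{for all centered } g\in L^2(\nu). \tag{1}$$

Let $\sigma^2=\lim_n nV_n$. An ordinary observable $f$ is covered by $F(x,y)=(f(x)+f(y))/2$, which has the same mean and asymptotic variance.

**Theorem 2.** *Suppose that $c$ and $\tau$ are known and $\sigma$ is unknown. Let $\delta\in(0,1)$.*

*(i) For any integer $T\ge\sqrt\tau$, an algorithm with $O(T\ln(2/\delta))$ steps returns $\widehat\mu$ and $\widehat\sigma$ such that, with probability at least $1-\delta$,*

$$\|\widehat\mu-\mu\|_\infty\le\frac{39\,\widehat\sigma}{T}\le C\Big(\frac{\sigma}{T}+\frac{c\tau}{T^2}\Big).$$

*(ii) For any $\varepsilon\in(0,c]$, there is an algorithm which, with probability at least $1-\delta$, returns $\widehat\mu$ with $\|\widehat\mu-\mu\|_\infty\le\varepsilon$ within*

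$$C\Big(\frac\sigma\varepsilon+\sqrt{\frac{c\tau}{\varepsilon}}\Big)\ln\frac2\delta\quad\text{steps.}$$

*Both use $O(K\ln(K/\delta))$ copies, where $K=2+\log_2(c/\varepsilon)$, and $\varepsilon=c\tau/T^2$ in (i).*

For integer $\tau$, Lemma 3 below gives $\sigma^2\le8\tau V_{4\tau}$. The radius in (i) is therefore of order $\sqrt{\tau V_{4\tau}/n}+c\tau/n$ with $n=T^2$. This is the form of the inequalities in [1], with the sample size squared. A pessimistic value of $\tau$ affects only the fast term.

Neither term can be improved.

**Theorem 3.** *Let $\tau\ge1$, $0<\sigma\le c\sqrt\tau$ and $0<\varepsilon\le c/150$. Suppose an algorithm uses at most $c/(150\varepsilon)$ copies and estimates $\mu$ within $\varepsilon$, with probability at least $0.9$, on all scalar instances satisfying (1) and $|F|\le c$. There is such an instance, with asymptotic variance $\sigma^2$, on which halting within $T$ steps with probability at least $0.9$ requires*

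$$T\ge\frac19\max\Big\{\frac\sigma\varepsilon,\sqrt{\frac{c\tau}\varepsilon}\Big\}.$$

### 2.3 Proofs

***Sketch of proof*** (complete arguments are in the supplement). We write $M_n=(AW)^n$. Here $A$ averages over one transition, and the unitary $W$ reverses an edge and moves the pointer. Reversing an edge twice restores it, so any power of $W$ costs $O(1)$ steps.

An exact identity expresses a geometric mixture of powers of $AW$, of typical length $n$, through a quantum walk of typical length $\sqrt n$. That walk uses $(W-\rho I)(I-\rho W)^{-1}$ in place of $W$. A clock then selects the power $n$, which proves Lemma 1.

For Theorem 1 the pointer starts in a broad nonnegative window. The operator $M_n$ convolves this window with the conditional law of $Y_n$. If $Y_n$ is concentrated, the window is essentially translated, and measuring it locates $m$.

For Theorem 2 we use random phases to measure the distance between two independent block averages. A fourth-moment bound turns these measurements into an estimate of $\sigma$. Theorem 3 compares two chains on three states.

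## 3 Applications

**Covariance and transfer operators** Let $\varphi:\mathcal X\to\mathbb R^k$ be a feature map with $\|\varphi(x)\|^2\le c$. Transfer operator regression uses the covariance of $\varphi(X_0)$ and the lagged covariance $\mathbb E\,\varphi(X_0)\varphi(X_1)^\top$. By reversibility the latter is the mean of

$$F(x,y)=\tfrac12\big(\varphi(x)\varphi(y)^\top+\varphi(y)\varphi(x)^\top\big).$$

Theorem 2 estimates all its entries simultaneously, with $\sigma$ measured in the Hilbert–Schmidt norm. The number of steps has no further dependence on $k$. The unlagged covariance is handled in the same way.

**Approximate counting** Suppose the chain is ergodic and a marked set has stationary mass $p\in(0,1)$. Le Gall and Ng [8] estimate $p$ to relative error $\varepsilon$ in $\widetilde O(\sqrt{\tau/p}/\varepsilon)$ steps, given a lower bound on $p$ of the right order. Let $f_0$ be the centered indicator of the set, and put

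$$\mathrm{HT}^+=\frac{\langle f_0,(I-P)^{-1}f_0\rangle}{p^2(1-p)}\le\frac\tau p .$$

This is the extended hitting time of [23], which equals the usual hitting time for a single marked state. We have

$$\sigma^2=2\langle f_0,(I-P)^{-1}f_0\rangle-\|f_0\|^2\le2p^2\,\mathrm{HT}^+ .$$

Suppose $p$ is known within a constant factor, along with a bound $H\ge\mathrm{HT}^+$. Chebyshev's inequality, Lemma 3 and Theorem 1 then give relative error $\varepsilon<1$ in $O(\sqrt H/\varepsilon)$ steps. For one site of a lazy walk on a two-dimensional torus with $N$ sites and comparable conductances, this is $\sqrt{N\ln N}/\varepsilon$ in place of $N/\varepsilon$.

**Means of independent vectors** Take $P(x,y)=\nu(y)$ and $F(x,y)=f(y)$, where $f$ has covariance $\Sigma$. A copy now costs one step. Given $s\ge\sqrt{\operatorname{tr}\Sigma}$, Theorem 1 with $n=T^2$ and $\varepsilon=\sqrt3\,s/T$ gives

$$\|\widehat\mu-\mu\|_\infty\le39\,s/T$$

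in $O(T\ln(2/\delta))$ steps. The best earlier bound known to us for this accuracy is $O(T\ln(d/\delta))$ [10]. The implied Euclidean error is $O(s\sqrt d/T)$. At constant confidence this matches the worst-case lower bound $\Omega(s\sqrt d/T)$, proved for $T>d$ in [9], with no logarithmic loss.

## 4 Conclusion

We have shown that trajectory averages of reversible chains admit a quadratic quantum speedup, observable by observable. The required length can also be determined by the algorithm, with the relaxation time confined to an optimal lower-order term.

The main limitation is the need for copies of $|\nu\rangle$. As in earlier walk-based estimators, preparing them is a separate cost, which may exceed that of classical burn-in. Our constants are not optimized, and we report no experiments. It would be useful to determine the optimal dependence of the fast term on $\delta$.

# Supplementary Material

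## A Block sums in square-root time

We first prove an identity for a general projection and unitary. We then specialize it to Markov chains.

### A.1 An identity for geometric lengths

**Lemma 2.** *Let $A$ be an orthogonal projection, $W$ a unitary, $0<\rho<1$ and $z=2\rho/(1+\rho^2)$. Define the unitaries*

$$B=(W-\rho I)(I-\rho W)^{-1},\qquad U=(2A-I)B .$$

*Let $N$ and $L$ be random nonnegative integers with*

$$\Pr\{N=k\}=(1-z)z^k,\qquad \Pr\{L=0\}=\frac{1-\rho}{1+\rho},\qquad \Pr\{L=t\}=2\rho^t\,\frac{1-\rho}{1+\rho}\quad(t\ge1).$$

*Then $A\,\mathbb E[U^L]\phi=\mathbb E[(AW)^N]\phi$ whenever $A\phi=\phi$.*

*Proof.* The map $w\mapsto(w-\rho)/(1-\rho w)$ preserves the unit circle, so $B$ is unitary. Put $\psi=\sum_{t\ge0}\rho^tU^t\phi$. Then $\psi=\phi+\rho(2A-I)B\psi$. Applying $A$ and $I-A$ gives

$$A(I-\rho B)\psi=\phi,\qquad (I-A)(I+\rho B)\psi=0. \tag{2}$$

Hence $y=(I+\rho B)\psi$ satisfies $y=Ay=2A\psi-\phi$. Direct calculation gives

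$$I+\rho B=(1-\rho^2)(I-\rho W)^{-1},\qquad I-\rho B=(1+\rho^2)(I-zW)(I-\rho W)^{-1}.$$

The first equation in (2) therefore reads $(I-zAW)y=\frac{1-\rho^2}{1+\rho^2}\phi$. Since $z<1$, the Neumann series yields

$$\phi+2A\sum_{t\ge1}\rho^tU^t\phi=y=\frac{1-\rho^2}{1+\rho^2}\sum_{k\ge0}z^k(AW)^k\phi .$$

Multiply by $(1-\rho)/(1+\rho)$ and use $(1-\rho)^2/(1+\rho^2)=1-z$. ∎

### A.2 Proof of Lemma 1

*The edge space.* Let $Q(x,y)=\nu(x)P(x,y)$, and identify $\psi\in L^2(Q;\mathcal P)$ with $\sum_{x,y}\sqrt{Q(x,y)}|x,y\rangle\otimes\psi(x,y)$. One call to $O_P$ embeds $\phi\in L^2(\nu;\mathcal P)$ as a function of the first coordinate. The projection $O_P(I\otimes|0\rangle\langle0|)O_P^*$ acts on this space as

$$(A\psi)(x,y)=\sum_{y'}P(x,y')\psi(x,y').$$

Since $Q$ is symmetric, swapping the two state registers acts as $(\mathsf S\psi)(x,y)=\psi(y,x)$.

Define the unitary $(W\psi)(x,y)=D_{F(x,y)}\psi(y,x)$. The Markov property gives $(AW)^n\phi=M_n\phi$. Moreover,

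$$(W^\ell\psi)(x,y)=D_{\lceil\ell/2\rceil F(x,y)+\lfloor\ell/2\rfloor F(y,x)}\,(\mathsf S^\ell\psi)(x,y).$$

Thus $W^\ell$ and its inverse cost $O(1)$ steps, even when $\ell$ is held in a quantum register.

*The clock.* Add a register with basis $|s\rangle$, $-n<s\le2n$, and let $Z$ be its cyclic forward shift. With $\ell(s)=\min\{\max\{s,0\},n\}$, put

$$\Gamma=\sum_s|s\rangle\langle s|\otimes W^{\ell(s)},\qquad \widetilde W=\Gamma(Z\otimes I)\Gamma^*,\qquad \widetilde A=(I-|2n\rangle\langle2n|)\otimes A .$$

For $s<2n$, the operator $\widetilde W$ moves the clock from $s$ to $s+1$ and applies $W^{\ell(s+1)-\ell(s)}$. So for $s\le0$ and $A\phi=\phi$,

$$(\widetilde A\widetilde W)^k(|s\rangle\otimes\phi)=\begin{cases}|s+k\rangle\otimes(AW)^{\ell(s+k)}\phi,&s+k<2n,\\0,&s+k\ge2n.\end{cases} \tag{3}$$

Apply Lemma 2 to $\widetilde A$ and $\widetilde W$, choosing $\rho$ so that $z=1-1/(2n)$. The resulting walk is

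$$U=(2\widetilde A-I)\,\Gamma\big[(Z-\rho I)(I-\rho Z)^{-1}\otimes I\big]\Gamma^* .$$

It costs $O(1)$ steps, because the bracket does not depend on the input. The bracket is diagonal in the Fourier basis of a register of $O(\log(2n))$ qubits.

Let $|\mathrm{in}\rangle=n^{-1/2}\sum_{i=0}^{n-1}|{-i}\rangle$ and $|\mathrm{out}\rangle=n^{-1/2}\sum_{j=0}^{n-1}|n+j\rangle$. Lemma 2 and (3) give

$$(\langle\mathrm{out}|\otimes A)\,\mathbb E[U^L]\,(|\mathrm{in}\rangle\otimes\phi)=\alpha M_n\phi, \tag{4}$$

where

$$\alpha=\frac1n\sum_{i,j=0}^{n-1}(1-z)z^{n+i+j}=2z^n(1-z^n)^2 .$$

Since $1/2\le z^n\le e^{-1/2}$, we have $1/6\le\alpha\le1$.

*Truncation.* We have $1-\rho\ge\sqrt{1-z}=(2n)^{-1/2}$. For $\Lambda=\lceil\sqrt{2n}\ln(2/\eta)\rceil$ it follows that

$$\|\mathbb EU^L-\mathbb EU^{L\wedge\Lambda}\|_{\rm op}\le2\Pr\{L>\Lambda\}\le2\rho^\Lambda\le\eta .$$

The circuit $\mathcal U$ first applies $O_P$, prepares $|\mathrm{in}\rangle$, and prepares a counter in the state $\sum_t\sqrt{\Pr\{L\wedge\Lambda=t\}}\,|t\rangle$. It then applies $U^t$ controlled on the counter, using $\Lambda$ controlled applications of $U$. Finally it undoes the counter preparation, maps $|\mathrm{out}\rangle$ to $|0\rangle$, and applies $O_P^*$.

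Projecting the counter, clock and second state register onto zero gives the left side of (4), with $L\wedge\Lambda$ in place of $L$. ∎

### A.3 Proof of Theorem 1

*The pointer.* Let $h=\varepsilon/\sqrt d$. Round $F/h$ to the nearest integer vector, and let $Y$ be the block sum of the rounded function. Then $\|hY/n-\bar F_n\|\le\varepsilon/2$.

Put $J=\lceil20n\sqrt d\rceil$ and define the nonnegative unit vectors

$$\chi_1(j)=J^{-1/2}\cos\Big(\frac{\pi j}{2J}\Big)\mathbf 1\{|j|<J\}\quad(j\in\mathbb Z),\qquad \chi=\chi_1^{\otimes d}.$$

Let $D_g$ be translation by $g\in\mathbb Z^d$. We work modulo an integer so large that none of the vectors $D_Y\chi$ wraps around.

A unit shift changes $2J$ entries of $\chi_1$, each by at most $\pi/(2J^{3/2})$. Hence $\|\chi_1(\cdot-j)-\chi_1\|\le3|j|/J$. Apply $\prod_i a_i\ge1-\sum_i(1-a_i)$, valid for $a_i\in[0,1]$, to the coordinatewise overlaps. This gives

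$$\langle D_y\chi,D_{y'}\chi\rangle\ge1-\frac{9\|y-y'\|^2}{2J^2}. \tag{5}$$

*One run.* Apply Lemma 1 for the rounded function to $|\nu\rangle\otimes\chi$, with $\eta=10^{-3}$. Measure the ancillas and the pointer. If the ancillas are zero and the pointer shows $j\in\mathbb Z^d$, report $hj/n$. Otherwise report nothing.

Let $E=\{\|\bar F_n-m\|\le\varepsilon\}$ and $p_x=\Pr\{E\mid X_0=x\}$. Write $\mathbb E_x$ for expectation given $X_0=x$. The ideal output is $\alpha\Psi$, where

$$\Psi(x)=\Psi_1(x)+\Psi_2(x),\qquad \Psi_1(x)=\mathbb E_x[\mathbf 1_E D_Y\chi],\qquad \Psi_2(x)=\mathbb E_x[\mathbf 1_{E^c}D_Y\chi].$$

Both parts have nonnegative entries, and $\|\Psi_2(x)\|\le1-p_x$.

On $E$ we have $\|hY/n-m\|\le3\varepsilon/2$. Any two values of $Y$ on $E$ therefore differ by at most $3n\sqrt d$. By (5),

$$\|\Psi_1(x)\|^2\ge(1-81/800)\,p_x^2\ge0.89\,p_x^2 .$$

Let $\Pi$ project onto the pointer values with $\|hj/n-m\|_\infty\le22\varepsilon$. Since $h(J-1)/n\le20\varepsilon$, we have $\Pi\Psi_1(x)=\Psi_1(x)$. Nonnegativity now gives

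$$\|\Pi\Psi(x)\|^2-\|(I-\Pi)\Psi(x)\|^2\ge0.89\,p_x^2-(1-p_x)^2\ge2p_x-1.11 .$$

The average of the right side under $\nu$ exceeds $1/5$, because $\Pr(E)\ge2/3$.

*Repetition.* Score a run $+1$ if it reports a point of the cube $\{v:\|v-m\|_\infty\le22\varepsilon\}$, $-1$ if it reports another point, and $0$ if it reports nothing. The error in Lemma 1 changes the expected score by at most $2\eta$. The expected score is thus at least $\alpha^2/5-2\eta>1/300$.

By Hoeffding's inequality, $O(\ln(2/\delta))$ independent runs have positive total score with probability at least $1-\delta$. A strict majority of the reports then lie in the cube, and so does their coordinatewise median $\widehat m$. ∎

## B Empirical bounds

Throughout this section $F$ is symmetric, $\|F(x,y)\|\le c$, and (1) holds.

### B.1 Moments of a block

**Lemma 3.** *Let $S_n=Y_n-n\mu$. Then $\sigma^2\le3\tau c^2$, and*

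$$(n-2\tau)\sigma^2\le\mathbb E\|S_n\|^2\le n\sigma^2,\qquad \mathbb E\|S_n\|^4\le12n^2\sigma^4+532\,nc^2\tau^2\sigma^2 .$$

*Proof.* Put $G=F-\mu$, so that $\|G(x,y)\|\le2c$ and $\|G\|_{L^2(Q)}\le c$. Define

$$a(x)=\sum_yP(x,y)G(x,y),\qquad u_k=\sum_{i=0}^{k-1}P^ia,\qquad \mathcal D=\langle a,(I-P)^{-1}a\rangle,$$

where the inverse acts on centered functions.

*Second moment.* We have $\mathbb E[S_k\mid X_0]=u_k(X_0)$. Reversibility and symmetry give $\mathbb E[S_k\mid X_k]=u_k(X_k)$ as well. Thus

$$\mathbb E\|S_{k+1}\|^2-\mathbb E\|S_k\|^2=\|G\|^2+2\langle a,u_k\rangle .$$

Substitute $u_k=(I-P^k)(I-P)^{-1}a$ and sum over $k$ to obtain

$$\mathbb E\|S_n\|^2=n(\|G\|^2+2\mathcal D)-2\langle a,(I-P^n)(I-P)^{-2}a\rangle .$$

On centered functions, $0\preceq I-P^k\preceq2I$ and $0\preceq(I-P)^{-1}\preceq\tau I$. The subtracted term therefore lies in $[0,4\tau\mathcal D]$. Consequently $\sigma^2=\|G\|^2+2\mathcal D\le3\tau c^2$, and the second-moment bounds follow. The same operator inequalities give

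$$\|G\|^2\le\sigma^2,\qquad \|u_k\|^2\le2\tau\sigma^2,\qquad 0\le\langle a,u_k\rangle+\tfrac12\|G\|^2\le\sigma^2. \tag{6}$$

*Fourth moment.* Fix $\xi\in\mathbb R^d$. A superscript $\xi$ denotes the inner product with $\xi$, and $\sigma_\xi^2$ is the asymptotic variance of $G^\xi$. Put

$$g_t=G^\xi(X_{t-1},X_t),\qquad p_t=\sum_{1\le r<t}g_r,\qquad q_t=\sum_{t<r\le n}g_r .$$

Sorting four indices and grouping by the middle two gives

$$(S_n^\xi)^4=24\sum_{s<t}g_s\Big(p_s+\frac{g_s}2\Big)g_t\Big(q_t+\frac{g_t}2\Big)+\sum_t\big[12g_t^2p_tq_t+4g_t^3(p_t+q_t)+g_t^4\big]. \tag{7}$$

Let

$$w_k(x)=\sum_yP(x,y)G^\xi(x,y)\big(u_k^\xi(y)+\tfrac12G^\xi(x,y)\big).$$

By (6) applied to $G^\xi$, the mean of $w_k$ lies in $[0,\sigma_\xi^2]$. Conditioning on $X_s$ and $X_{t-1}$ shows that the $(s,t)$ summand in (7) has expectation

$$\langle w_{s-1},P^{t-s-1}w_{n-t}\rangle\le\sigma_\xi^4+(1-1/\tau)^{t-s-1}\|w_{s-1}\|\,\|w_{n-t}\| .$$

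Now let $\xi$ be standard Gaussian. The quadratic form $\sigma_\xi^2$ is nonnegative with trace $\sigma^2$, so $\mathbb E_\xi\sigma_\xi^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E_\xi\prod_{i=1}^4|v_i^\xi|\le3\prod_{i=1}^4\|v_i\|$ for any four vectors. With Jensen's inequality and (6), this yields

$$\mathbb E_\xi\|w_k\|^2\le3(2c)^2\big(\sqrt{2\tau}+\tfrac12\big)^2\sigma^2\le48c^2\tau\sigma^2 .$$

Given $(X_{t-1},X_t)$, the variables $p_t$ and $q_t$ are independent, with means $u^\xi_{t-1}(X_{t-1})$ and $u^\xi_{n-t}(X_t)$. By the same Gaussian bound, Cauchy–Schwarz and (6), each bracket in (7) has expectation at most

$$3(2c)^2\big(24\tau+8\sqrt{2\tau}+1\big)\sigma^2\le444c^2\tau\sigma^2 .$$

Finally, $\mathbb E_\xi(S_n^\xi)^4=3\|S_n\|^4$ and $\sum_{s<t}(1-1/\tau)^{t-s-1}\le n\tau$. Summing in (7) gives

$$3\,\mathbb E\|S_n\|^4\le36n^2\sigma^4+1152\,nc^2\tau^2\sigma^2+444\,nc^2\tau\sigma^2,$$

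which proves the claim because $\tau\ge1$. ∎

### B.2 Comparing two blocks

For $0<s\le c$, let $n=\lceil4c\tau/s\rceil$, and let $\bar F_n'$ be an independent copy of $\bar F_n$. Define

$$\Delta(s)=1-\mathbb E\exp\Big(-\frac{\|\bar F_n-\bar F_n'\|^2}{2s^2}\Big).$$

This is a bounded version of the squared block differences used in [1].

**Lemma 4.** *Let $\kappa=4\cdot10^{-6}$.*

*(a) We have $\Delta(s)\le\sigma^2/(4c\tau s)$.*

*(b) If $\sigma^2\ge c\tau s$, then $\Delta(s)\ge\kappa$.*

*(c) For $\gamma\in(0,1)$, one can estimate $\Delta(s)$ within $\kappa/4$, with probability at least $1-\gamma$, using $O(\sqrt{c\tau/s}\,\ln(2/\gamma))$ steps and $O(\ln(2/\gamma))$ copies.*

*Proof.* (a) By $1-e^{-v}\le v$ and Lemma 3, $\Delta(s)\le V_n/s^2\le\sigma^2/(ns^2)$.

(b) We have $4\tau\le n\le5c\tau/s$ and $n\sigma^2\ge4c^2\tau^2$. For $R=\|S_n-S_n'\|^2$, Lemma 3 gives

$$\mathbb ER\ge n\sigma^2,\qquad \mathbb ER^2\le16\,\mathbb E\|S_n\|^4\le2320\,n^2\sigma^4 .$$

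The Paley–Zygmund inequality gives

$$\Pr\{R\ge\mathbb ER/2\}\ge\frac{(\mathbb ER)^2}{4\,\mathbb ER^2}\ge10^{-4}.$$

On this event $\|\bar F_n-\bar F_n'\|^2\ge\sigma^2/(2n)\ge s^2/10$. Hence $\Delta(s)\ge10^{-4}(1-e^{-1/20})\ge\kappa$.

(c) Draw a standard Gaussian $\xi$, and use Lemma 1 with the scalar phases $D_g=e^{i\langle\xi,g\rangle/(ns)}$. The matrix element $\langle0,\nu|\mathcal U|0,\nu\rangle$ is within $\eta$ of $\alpha\Phi(\xi)$, where $\Phi(\xi)=\mathbb Ee^{i\langle\xi,\bar F_n\rangle/s}$. The Gaussian characteristic function gives $\mathbb E_\xi|\Phi(\xi)|^2=1-\Delta(s)$.

A Hadamard test uses one copy and returns a sign whose mean is the real part, or the imaginary part, of this matrix element. With the same $\xi$, obtain independent signs $h_1,h_2$ for the real part and $h_3,h_4$ for the imaginary part. Then $(h_1h_2+h_3h_4)/\alpha^2$ is bounded in absolute value by $72$, and its overall mean is within $72\eta$ of $1-\Delta(s)$.

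Take $\eta=\kappa/576$, so that the bias is at most $\kappa/8$. Average $O(\ln(2/\gamma))$ independent repetitions and apply Hoeffding's inequality. ∎

### B.3 Proof of Theorem 2

*Estimating the variance.* In case (i), set $\varepsilon=c\tau/T^2\le c$. Consider the scales $s_k=2^k\varepsilon\le c$ for $k\ge0$. Estimate each $\Delta(s_k)$ by Lemma 4(c), with $\gamma_k=\delta/(2(k+2)^2)$. This takes $O(K\ln(K/\delta))$ copies and

$$O\Big(\sqrt{\frac{c\tau}\varepsilon}\sum_{k\ge0}2^{-k/2}\ln\frac{k+2}\delta\Big)=O\Big(\sqrt{\frac{c\tau}\varepsilon}\,\ln\frac2\delta\Big)$$

steps. With probability at least $1-\delta/2$ all the estimates are accurate. Assume that they are.

Call a scale *flagged* if its estimate exceeds $\kappa/2$. By Lemma 4, an unflagged scale satisfies $\sigma^2<c\tau s_k$, and a flagged scale satisfies $c\tau s_k\le\sigma^2/\kappa$.

If no scale is flagged, put $\widehat\sigma^2=c\tau\varepsilon$, which exceeds $\sigma^2$. Otherwise let $s$ be the largest flagged scale, and put $\widehat\sigma^2=6c\tau s$. If $2s\le c$, then the scale $2s$ is unflagged, so $\sigma^2<2c\tau s$. If $2s>c$, Lemma 3 gives $\sigma^2\le3\tau c^2<6c\tau s$. In every case,

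$$\sigma^2\le\widehat\sigma^2\le\frac6\kappa\,\sigma^2+c\tau\varepsilon. \tag{8}$$

*Estimating the mean.* Condition on a value of $\widehat\sigma$ satisfying (8). Chebyshev's inequality and Lemma 3 give, for every $n$,

$$\Pr\big\{\|\bar F_n-\mu\|\le\widehat\sigma\sqrt{3/n}\big\}\ge2/3 .$$

Apply Theorem 1 on fresh copies, with tolerance $\widehat\sigma\sqrt{3/n}$ and failure probability $\delta/2$. Its error is at most $22\sqrt3\,\widehat\sigma/\sqrt n\le39\,\widehat\sigma/\sqrt n$.

Choose $n=T^2$ for (i), and $n=\lceil(39\,\widehat\sigma/\varepsilon)^2\rceil$ for (ii). Both claims follow from (8) and a union bound. ∎

## C The lower bound

*Proof of Theorem 3.* Let $b=\sigma/\sqrt{2\tau-1}\le c$. Take three states on which $f$ has the values $(-b,b,c)$, and let $F(x,y)=(f(x)+f(y))/2$. For distributions $\nu_0$ and $\nu_1$, define

$$P_i(x,y)=(1-1/\tau)\mathbf 1\{x=y\}+\nu_i(y)/\tau .$$

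Both chains are reversible and satisfy (1). Choose $\nu_0=(\frac12,\frac12,0)$. This instance has mean zero and asymptotic variance $b^2(2\tau-1)=\sigma^2$.

Put $r=\min\{3\varepsilon/b,\sqrt{6\varepsilon/c}\}\le1/5$, and choose $\nu_1$ as follows.

- If $r=3\varepsilon/b$, let $\nu_1=(\frac{1-r}2,\frac{1+r}2,0)$.
- Otherwise let $\nu_1=(\frac{1-g}2,\frac{1-g}2,g)$, where $g=3\varepsilon/c$.

In both cases the mean is $3\varepsilon$ and $\|\sqrt{\nu_0}-\sqrt{\nu_1}\|\le r$. In the first case the distance bound follows from $|\sqrt{1\pm r}-1|\le r$. In the second, the squared distance is $2-2\sqrt{1-g}\le2g=r^2$.

Joint convexity of $(p,q)\mapsto(\sqrt p-\sqrt q)^2$ gives

$$\big\|\sqrt{P_0(x,\cdot)}-\sqrt{P_1(x,\cdot)}\big\|\le r/\sqrt\tau\quad\text{for every }x.$$

Fix $O_{P_0}$. Obtain $O_{P_1}$ by following it, for each $x$, with the plane rotation taking the first of these unit vectors to the second. Then $\|O_{P_0}-O_{P_1}\|_{\rm op}\le r/\sqrt\tau$. The oracle for $F$ is the same in both instances.

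With $k\le c/(150\varepsilon)$ copies, the two initial states are at distance at most $r\sqrt k\le1/5$. Defer all measurements and stop the algorithm after $T$ steps. Replacing the oracle calls one at a time shows that the final states are at distance at most $1/5+Tr/\sqrt\tau$. This also bounds the difference between the probabilities of any outcome.

Consider the event that the algorithm has halted with an output in $[-\varepsilon,\varepsilon]$. It has probability at least $0.8$ for $P_0$ and at most $0.1$ for $P_1$. Therefore $Tr/\sqrt\tau\ge1/2$. Since $b\sqrt\tau\ge\sigma/\sqrt2$,

$$T\ge\max\Big\{\frac{b\sqrt\tau}{6\varepsilon},\sqrt{\frac{c\tau}{24\varepsilon}}\Big\}\ge\frac19\max\Big\{\frac\sigma\varepsilon,\sqrt{\frac{c\tau}\varepsilon}\Big\}.\qquad∎$$
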